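# Optimal block-wise addition of positions requires periodic neural codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse block codes represent a position by one active neuron per block, and add positions by binding code vectors block by block. Cotteret et al. (2025) found that, for their periodic code, a generic sum comes out right in only 2/3 of the blocks. We ask whether another code or another rule could do better. Consider any translation-invariant block in which no neuron is active over more than half of space, and any lookup table, even one tuned to the realised code. We prove that the expected fidelity is at most 2/3. Equality requires equal, periodic receptive fields that tile a single phase, which above one dimension are plane waves. On a ring or torus, giving up translation invariance raises the limit to exactly 3/4. For equally active neurons we prove more. Nearly optimal blocks are nearly periodic, and we determine the best fidelity for sums of any number of positions. A rule that reads $r$ blocks of $L$ neurons errs at a rate of at least $L^{1-r}/3$, and geometrically spaced periods attain this bound. Finally, among planar lattice modules with convex, well-separated fields, hexagonal fields are best when the rule reads only the two summands and the origin.

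## I. Introduction

An animal that navigates must add displacements. Vector-symbolic architectures do this without decoding: the vectors for $p$ and $q$ are *bound*, and the result represents $p+q$. With continuous phasors the operation is exact (Plate 1992; Frady et al. 2022). Sparse block codes replace each phasor by a block of binary neurons, of which one is active, and bind by circular convolution within blocks (Laiho et al. 2015; Frady et al. 2023). Finitely many phases still allow exact arithmetic on integers (Kymn et al. 2024).

Cotteret et al. (2025) used such blocks, with periodic receptive fields, to store a continuum in an attractor network. In their Supplement S4 they calculated that binding two generic positions gives the correct neuron in 2/3 of the blocks, so that a clean-up step is needed. The value does not improve with more neurons. This raises the question of whether the lost third is a defect of their construction or a limit on all block codes. The answer also bears on their case for grid-like codes. That case rests on a long path through neural state space, which irregular fields supply as well as periodic ones.

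Normative theories of grid cells usually work with graded rates (Sorscher et al. 2023; Dorrell & Whittington 2026). Dorrell et al. (2023) obtain periodicity by asking movements to act linearly on those rates. Wei et al. (2015) assume periodicity and derive the spacing of scales.

The closest mathematical work concerns carries. For a prime base, balanced digits minimise the frequency of carries, at asymptotically 1/4 (Alon 2013; Diaconis et al. 2014). This follows from a theorem of Pollard (1974). Its analogue on connected groups is the Riesz–Sobolev inequality of Christ & Iliopoulou (2022), which builds on Kneser (1956) and Tao (2018). These results concern a few sets of prescribed sizes.

Here we optimise over the whole partition of space into receptive fields, over their sizes, and over the binding table. The Riesz–Sobolev inequality is our main tool, and for equal fields it gives the basic upper bounds quickly. The additional ingredient is a sharp inequality that averages over three field sizes. It shows that unequal fields never help, provided none covers more than half of space. Under that condition, equal activity, periodicity and circular convolution all follow from optimal block-wise addition.

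## II. Results

### Blocks and binding rules

A *block* of $L\ge2$ neurons is a random function $a:\mathbb R^D\to\{1,\dots,L\}$, where $a(p)$ is the neuron active at position $p$. We require its statistics to be translation invariant. Formally, $a(p)=A(T^p\xi)$, where $A$ is measurable and $T$ is a measurable, measure-preserving, ergodic action of $\mathbb R^D$ on a standard probability space. We call $\xi$ the *realisation*. A non-ergodic code is treated by first conditioning on its translation-invariant parameters.

The *activity* $\alpha_l=\mathbb P[a(0)=l]>0$ is the fraction of space in which neuron $l$ is active. A block is *balanced* if every $\alpha_l=1/L$. No periodicity or smoothness is assumed.

A *grid block* has the form

$$a(p)=\pi\big(\lfloor \omega\cdot p+\theta\rfloor \bmod L\big),\tag{1}$$

where $\omega\ne0$, the offset $\theta$ is uniform on $[0,L)$, and $\pi$ relabels the neurons. Its *wave vector* is $\pm\omega/L$. For $D=1$ this is the block of Cotteret et al., conditioned on its frequency and labelling.

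A *rule* is a table $B:\{1,\dots,L\}^2\to\{1,\dots,L\}$. The table may depend measurably on the entire realisation, but not on $p$ or $q$. Its *fidelity* is

$$F=\operatorname*{avg}_p\ \operatorname*{avg}_q\ \mathbb P\big[B(a(p),a(q))=a(p+q)\big],\tag{2}$$

where each average is a limit over growing centred cubes, the inner limit being taken first. Averaged over blocks, $F$ is the expected normalised overlap between the bound vector and the code of $p+q$.

For a grid block with $\pi$ the identity, circular convolution followed by unbinding the origin is the rule

$$B(i,j)=i+j-a(0)\pmod L.\tag{3}$$

Let $V_0,V_1,\dots$ be independent and uniform on $[-\frac12,\frac12]$. Given the active neurons $i,j$, the phase at $p+q$ is distributed as $i+j+1-\theta+V_1+V_2$. Rule (3) therefore picks the most likely neuron. It succeeds with probability

$$\tfrac12+f(1-f),\qquad f=\theta-\lfloor\theta\rfloor,\tag{4}$$

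whose mean is 2/3.

### The limit of block-wise addition

**Theorem 1.** *Suppose that $\alpha_l\le\frac12$ for all $l$.*

*(a) Every rule has $F\le\frac23$.*

*(b) Some rule attains $\frac23$ if and only if the block is a grid block.*

*(c) There are constants $\varepsilon_L,C_L>0$, depending only on $L$, with the following property. If the block is balanced and some rule has $F\ge\frac23-\varepsilon$ with $\varepsilon\le\varepsilon_L$, then there is a grid block $a'$ on the same probability space with $\mathbb P[a(p)\ne a'(p)]\le C_L\sqrt\varepsilon$ for every $p$.*

Some restriction on activity is needed, since a constant block adds perfectly and represents nothing.

Irregular codes can do far worse than 2/3. If the action is weakly mixing, as when fields are placed at random with only short-range dependence, the best fidelity is $\max_l\alpha_l$ (Methods). This is chance level, however many fields each neuron has.

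### Privileging the origin

Equation (4) suggests placing the origin at the centre of a field, which amounts to rounding phases to the nearest level (as in Snyder et al. 2026). Nothing further can be gained.

**Theorem 2.** *Let $a$ be any fixed measurable code on $\mathbb R^D/\mathbb Z^D$ with all activities in $(0,\frac12]$, and let $p,q$ be independent and uniform. Every table satisfies*

$$\mathbb P[B(a(p),a(q))=a(p+q)]\le\tfrac34.$$

*Some table attains equality if and only if $a$ has the form (1) almost everywhere, with $\omega\in L\mathbb Z^D\setminus\{0\}$ and $\theta\in\frac12+\mathbb Z$.*

### Repeated binding

For $k$ summands a rule has $k$ arguments, and (2) has $k$ averages.

**Theorem 3.** *For $k\ge2$, the greatest fidelity over all balanced blocks and all rules is*

$$\mathbb P\Big[V_0+\dots+V_k\in[-\tfrac12,\tfrac12]+L\mathbb Z\Big].\tag{5}$$

*It is attained by a grid block with the rule $B=i_1+\dots+i_k+\lfloor k/2-(k-1)\theta\rfloor \bmod L$.*

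For $L\ge k\to\infty$, the value (5) is asymptotic to $\sqrt{6/(\pi k)}$.

Iterating (3) is no longer optimal, because it subtracts the same rounding error $k-1$ times. For $L\ge k$ its fidelity is at most $1/(k-1)$. For $k=3\le L$ it gives $11/24\approx0.46$, against the optimum $115/192\approx0.60$. The remedy is to bind once with a constant vector that depends on $k$.

### Reading several blocks

A rule could pass information between blocks, as a carry passes between digits. Let $b(p)$ be any readout with at most $n$ values, defined from the same action as $a$. The rule now predicts $a(p+q)$ from $b(p)$ and $b(q)$.

**Theorem 4.** *If $a$ is balanced and $n\ge2L$, every rule satisfies*

$$1-F\ge\frac{L}{3n}.\tag{6}$$

*Some rule attains equality if and only if $a$ and $b$ are grid blocks, with $L$ and $n$ neurons respectively, that have the same wave vector.*

Together with Theorem 1, this shows that reading $r\ge1$ blocks of $L$ neurons leaves an error of at least $L^{1-r}/3$. The bound is attained by reading the first $r$ base-$L$ digits of one phase. These digits are grid blocks with frequencies $\omega,L\omega,\dots,L^{r-1}\omega$.

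For $r=2$ and $L\ge3$ the ratio is forced. If the two blocks read are grid blocks and the bound is attained, then one has the period of the output and the other has a period exactly $L$ times shorter.

### Two-dimensional codes

In the plane, the optimal fields of Theorem 1 are parallel stripes. Cotteret et al. instead build planar blocks by convolving two one-dimensional blocks. Under (3), each coordinate then contributes an independent error of $-1$, $0$ or $1$, with probabilities $\frac16,\frac23,\frac16$. For $L\ge3$ the fidelity is $\frac49+\frac1{18}=\frac12$. Quantising a single projection $\omega\cdot p$ restores 2/3 in every dimension.

Biological grid cells have compact fields, so we also compare modules of that kind. Let a convex body $K$, centred at 0, tile the plane by a lattice $\mathcal L$. Assign one neuron to each coset of a finite-index sublattice $\mathcal L'$, and shift the pattern uniformly at random.

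**Proposition 5.** *Suppose that the fields are well separated, in the sense that $8K\cap\mathcal L'=\{0\}$. The best fidelity of a rule that reads only $a(p)$, $a(q)$ and $a(0)$ is at most $37/81$. Affinely regular hexagons attain this value, whereas parallelograms give $36/81$.*

## III. Discussion

### What addition selects

The overlap 2/3 found by Cotteret et al. is the exact limit for translation-invariant blocks with activities at most 1/2. Their one-dimensional code is the only such block that reaches it, up to frequency and labelling. Some clean-up is therefore unavoidable, and periodicity acquires a role that multiple fields alone cannot fill.

The theorems concern generic displacements and discrete outputs. They do not restrict accuracy for very small steps. They also allow accurate clean-up by a network that reads every block, since the bound $L^{1-r}/3$ decays exponentially in $r$. The scale ratio $L$ is a property of one-hot blocks, and we do not propose it as an explanation of the ratio near 1.4 measured by Stensola et al. (2012).

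### Stripes and hexagons

Cotteret et al. suggest that plane waves separate positions less well than lattice fields do. For addition the preference is reversed, 2/3 against at most 37/81 in the setting of Proposition 5. This offers a possible use for the band-like cells reported by Krupic et al. (2012). We have not determined the best non-convex tile.

The hexagon calculation has a by-product. Diaconis et al. (2014, Sec. 7) and Shao (2014, Sec. 2.3) conjectured that square digit sets minimise carries in $\mathbb Z^2$, with asymptotic carry-free probability $9/16$. Hexagonal digit sets give $7/12$, which is larger (S1). We do not know whether this has been noticed before.

## IV. Methods

### Reduction to a compact group

We treat an input $b$, an output $a$ and $k\ge2$ summands together. Theorems 1 and 3 have $b=a$. Write $\beta_i=\mathbb P[b(0)=i]>0$ and $\check f(x)=f(-x)$.

The eigenfrequencies of $T$ form a countable torsion-free group, so its dual $Z$ is a compact *connected* abelian group. By the Halmos–von Neumann theorem, there are a continuous homomorphism $\iota:\mathbb R^D\to Z$ with dense range and a Haar-distributed variable $z(\xi)$ with $z(T^p\xi)=z(\xi)+\iota p$. The eigenfunctions span the square-integrable functions of $z$. Put

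$$g_l(z)=\mathbb P[a(0)=l\mid z],\qquad h_i(z)=\mathbb P[b(0)=i\mid z].$$

The following reduction is standard in ergodic theory (compare Bergelson 2000; Host & Kra 2005).

**Lemma 1.** *The greatest fidelity over all rules is*

$$F^*=\sum_{i_1,\dots,i_k}\int_Z\max_l\ \check h_{i_1}*\dots*\check h_{i_k}*g_l .\tag{7}$$

*Proof.* Consider the indicator of the event that $b(p_j)=i_j$ for all $j$ and $a(p_1+\dots+p_k)=l$. Put $s=p_1+\dots+p_{k-1}$. By the mean ergodic theorem, averaging over $p_k$ replaces the two factors that involve $p_k$ by

$$\mathbb P[b(0)=i_k,\ a(s)=l]=(\check h_{i_k}*g_l)(\iota s)+\nu(s).$$

Here $\nu$ is the Fourier transform of an atomless measure. By Wiener's lemma $|\nu|^2$ has mean zero, so $\nu$ disappears at the next average.

The first term has an absolutely convergent Fourier series on $Z$. For each character $\gamma:Z\to\mathbb C$, the mean ergodic theorem for the operators $\gamma(\iota p)T^p$ gives

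$$\operatorname*{avg}_p\ \mathbf 1[b(p)=i]\,\gamma(\iota p)=\int h_i(z+x)\gamma(x)\,dx .$$

Applying this term by term, the full average converges in $L^2$ to

$$(\check h_{i_1}*\dots*\check h_{i_k}*g_l)\big(-(k-1)z\big).$$

The best table picks the maximising $l$ for each $z$. Multiplication by $k-1$ is surjective on $Z$ and so preserves Haar measure, which gives (7). ∎

For a weakly mixing action $Z$ is a point and $F^*=\max_l\alpha_l$, which satisfies all our upper bounds. From now on $Z$ is nontrivial.

### Rearrangement

On $\mathbb T=\mathbb R/\mathbb Z$, let $I_m$ be the centred arc of length $m$, with indicator $\mathbf 1_m$. For $f\ge0$ on $Z$, let $f^\sharp$ be the symmetric nonincreasing function on $\mathbb T$ with the same distribution as $f$. A *$\chi$-arc* is the preimage of an arc under a nontrivial continuous homomorphism $\chi:Z\to\mathbb T$.

We use two results of Christ & Iliopoulou (2022), namely inequality (1.8) and Theorem 1.6 of the arXiv version. Both hold on every compact connected abelian group.

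- **(R1)** For nonnegative $f,g,h$, we have $\langle f*g,h\rangle\le\langle f^\sharp*g^\sharp,h^\sharp\rangle$.
- **(R2)** For each $\eta>0$ there are $C,\varepsilon_0>0$ with the following property. Let $f_1,f_2,f_3:Z\to[0,1]$ have means $m_i>\eta$. Suppose that $\sum m_i\le2-\eta$, and that each mean is at most the sum of the other two minus $\eta\max m_i$. If $\langle f_1*f_2,f_3\rangle\ge\langle\mathbf 1_{m_1}*\mathbf 1_{m_2},\mathbf 1_{m_3}\rangle-\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$, then for one common $\chi$ each $f_i$ is within $C\sqrt\varepsilon$, in $L^1$, of the indicator of a $\chi$-arc.

For symmetric nonincreasing $\Phi$, write $f\prec\Phi$ if $\int f=\int\Phi$ and $\int_Ef\le\int_{I_{|E|}}\Phi$ for every measurable $E$. Any $[0,1]$-valued function of mean $m$ satisfies $f\prec\mathbf 1_m$. If $f\prec\Phi$ and $g\prec\Psi$, then for every $t$,

$$\int(f-t)_+\le\int(\Phi-t)_+,\qquad\langle f,g\rangle\le\langle\Phi,\Psi\rangle,\qquad f*g\prec\Phi*\Psi.\tag{8}$$

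For the first relation take $E=\{f>t\}$. The second follows by writing functions as integrals of their level sets. For the third, apply (R1) with $h=\mathbf 1_E$, then use the second relation to replace $f^\sharp$ by $\Phi$ and $g^\sharp$ by $\Psi$. This is allowed because convolution on $\mathbb T$ preserves symmetric nonincreasing functions.

### An inequality for three field sizes

Let $U_m$ denote a variable uniform on $[-m/2,m/2]$, with different occurrences independent. For $\ell,m,m'\in(0,\frac12]$, let $\varphi$ be the density of $U_\ell+U_m+U_{m'}$ modulo 1, and define

$$\tau(\ell;m,m')=\int_{\mathbb T}\Big(\varphi-\frac1{2\ell}\Big)_+ .$$

**Lemma 2.** *If $m+m'\le2\ell$, then $\tau(\ell;m,m')\le\frac12-\frac{m+m'}{6\ell}$. For all $\ell,m,m'\in(0,\frac12]$,*

$$\tau(\ell;m,m')+\tau(m;m',\ell)+\tau(m';\ell,m)\le\tfrac12,\tag{9}$$

*with equality only when $\ell=m=m'$.*

*Proof.* Put $X=U_m+U_{m'}$. By symmetry, $\ell\varphi(\ell/2)=\mathbb P[X\in[0,\ell]]\le\frac12$. The integrand therefore vanishes outside $|x|\le\ell/2\le\frac14$. Since the sum of the three variables has modulus at most $\frac34$, wrapping does not affect this region, and we may work on $\mathbb R$. There

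$$\tau=\sup_{\delta\ge0}\Big(\mathbb P\big[|U_\ell+X|\le\delta/2\big]-\frac{\delta}{2\ell}\Big).$$

This expression cannot decrease when $|X|$ is replaced by a stochastically smaller variable. If $|X|\le\ell$ always, the supremum is attained at $\delta=\ell$, and

$$\tau=\tfrac12-\mathbb E|X|/\ell.\tag{10}$$

We make two comparisons.

*First comparison.* The variable $|U_m|$ is stochastically smaller than $|X|$. For $m\le2\ell$ we apply (10) to it. For $m>2\ell$ the density is below $1/(2\ell)$. Hence

$$\tau(\ell;m,m')\le\Big(\frac12-\frac m{4\ell}\Big)_+ .\tag{11}$$

With the same formula for the exchanged pair, $x+1/x\ge2$ gives

$$\Big(\frac12-\frac m{4\ell}\Big)_++\Big(\frac12-\frac \ell{4m}\Big)_+\le\frac12,\tag{12}$$

with equality only if $m=\ell$.

*Second comparison.* Put $\mu=(m+m')/2$. The ratio of the trapezoidal density of $X$ to the triangular density of $U_\mu+U_\mu$ is nondecreasing in $|x|$ on their common support. So $|U_\mu+U_\mu|$ is stochastically smaller than $|X|$ (a case of Proschan 1965).

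Rescale to $\ell=1$ and put $\rho=\mu/\ell$. For $\rho\le1$, equation (10) gives $\tau\le\frac12-\rho/3$, which is the first claim. For $\rho=1+e>1$, the density of $U_1+U_\rho+U_\rho$ on $|x|\le\frac12$ is $1/\rho-(x^2+\frac14)/\rho^2$. Integrating its excess over $\frac12$ gives

$$\tau\le\frac{(1-2e^2)_+^{3/2}}{6(1+e)^2}\le\frac{(1-2e^2)_+}{6(1+e)^2}.$$

Let $w=\ell/(\ell+m+m')=1/(1+2\rho)$ be the share of $\ell$ in the total length. The two estimates imply

$$\tau(\ell;m,m')\le\frac{(7-4\rho)_+}{6(1+2\rho)}=\frac32\Big(w-\frac29\Big)_+ .\tag{13}$$

For $\rho\le1$ this follows from $(7-4\rho)-(3-2\rho)(1+2\rho)=4(1-\rho)^2$. For $\rho>1$ it follows from $(3-4e)(1+e)^2-(1-2e^2)(3+2e)=e^2$. When $w>\frac29$, the inequality is strict unless $w=\frac13$.

If all three shares exceed $\frac29$, summing (13) gives (9), with equality only for equal lengths.

Otherwise the smallest length, say $m'$, has share at most $\frac29$, and its own term vanishes. By (11) and (12), the other two terms sum to at most $\frac12$, with equality possible only if $m=\ell$. In that case $\mathbb E|U_\ell+U_{m'}|>\ell/4$, so (10) makes both terms smaller than $\frac14$. ∎

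### The bound 2/3

For any numbers $J_l$ and $t$,

$$\max_lJ_l\le t+\sum_l(J_l-t)_+.\tag{14}$$

Apply this in (7) with $k=2$ and $t=\beta_i\beta_j/2$. For any $0<m_i\le\min(\beta_i,\frac12)$ we have $h_i/\beta_i\prec\mathbf 1_{m_i}/m_i$. Then (8) gives

$$F^*\le\frac12+\sum_{i,j,l}\int\Big(\check h_i*\check h_j*g_l-\frac{\beta_i\beta_j}2\Big)_+\le\frac12+\sum_{i,j,l}\beta_i\beta_j\alpha_l\,\tau(\alpha_l;m_i,m_j).\tag{15}$$

Now take $b=a$ and $m_i=\alpha_i$. The weights $\alpha_i\alpha_j\alpha_l$ are symmetric and sum to 1. Averaging over cyclic permutations and applying (9) gives $F^*\le\frac12+\frac16$. This proves Theorem 1(a).

Equality forces the block to be balanced. Theorem 1(b) therefore follows from (4) and the case $\varepsilon=0$ of part (c).

### Near-optimal blocks

Put $\ell=1/L$ and $\Lambda_m=\mathbf 1_m*\mathbf 1_m$, so that $\Lambda_\ell(x)=(\ell-|x|)_+$ and $\|\Lambda_\ell\|_2^2=2\ell^3/3$. Below, $o(1)$ refers to $\varepsilon\to0$, and all error terms depend only on $L$ and $\varepsilon$.

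*Pairs of neurons.* Each of the $L^3$ integrals in (15) is at most $\ell^3/6$, so each is at least $\ell^3/6-\varepsilon$. Fix $j$, and set

$$u=\check g_1*\check g_j,\qquad S=\{u*g_1>\ell^2/2\},\qquad\delta=|S|,\qquad v=\check g_1*\mathbf 1_S .$$

By (8),

$$\frac{\ell^2\delta}2+\frac{\ell^3}6-\varepsilon\le\langle u,v\rangle\le\langle\Lambda_\ell,v^\sharp\rangle\le\langle\Lambda_\ell,\mathbf 1_\ell*\mathbf 1_\delta\rangle\le\frac{\ell^2\delta}2+\frac{\ell^3}6 .\tag{16}$$

The last inequality is an equality only at $\delta=\ell$, because $\Lambda_\ell*\mathbf 1_\ell$ decreases strictly through the value $\ell^2/2$ at $x=\ell/2$. Hence $\delta=\ell+o(1)$.

It follows that $\langle\Lambda_\ell,v^\sharp\rangle\ge\|\Lambda_\ell\|_2^2-o(1)$. Also $\|v^\sharp\|_2\le\|\mathbf 1_\ell*\mathbf 1_\delta\|_2=\|\Lambda_\ell\|_2+o(1)$. Therefore $\|v^\sharp-\Lambda_\ell\|_2=o(1)$. Both functions are symmetric and nonincreasing, so for small $\varepsilon$ the sets $E_t=\{v>t\}$ satisfy

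$$\ell/2\le|E_t|\le3\ell/2\qquad\text{for all }t\in[\ell/3,2\ell/3].$$

The gap in the second inequality of (16) is

$$\int_0^\infty\Big(\int_{I_{|E_t|}}\Lambda_\ell-\int_{E_t}u\Big)dt\le\varepsilon,$$

and its integrand is nonnegative. For some $t\in[\ell/3,2\ell/3]$ the integrand is thus at most $3\varepsilon/\ell$. Apply (R2) to $\check g_1,\check g_j,\mathbf 1_{E_t}$. It shows that $g_1$ and $g_j$ are within $O(\sqrt\varepsilon)$ of indicators of $\chi_j$-arcs, for one homomorphism $\chi_j$. We may adjust these arcs to have measure exactly $\ell$.

*Assembly.* The indicator of a $\chi$-arc of measure $\ell$ has Fourier coefficients of modulus $|\sin(\pi c\ell)|/(\pi|c|)$ at the nonzero multiples $c\chi$. Its other nonconstant coefficients vanish. The largest modulus occurs only at $c=\pm1$, with a gap depending only on $L$. Since $g_1$ is close to a $\chi_j$-arc for every $j$, all the $\chi_j$ equal one homomorphism $\chi$ up to sign.

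Because $\sum_lg_l=1$, the $L$ arcs overlap in total measure $O(\sqrt\varepsilon)$. Consecutive arcs therefore start $\ell+O(\sqrt\varepsilon)$ apart, and moving each by $O(\sqrt\varepsilon)$ makes them tile $\mathbb T$.

Let $a'(p)$ be the label of the arc that contains $\chi(z+\iota p)$. The homomorphism $\chi\circ\iota$ is nontrivial because $\iota$ has dense range, so $a'$ is a grid block. Writing $A'_l\subset Z$ for the adjusted $\chi$-arcs,

$$\mathbb P[a(p)\ne a'(p)]=\sum_l\int_{A'_l}(1-g_l)=O(\sqrt\varepsilon).$$

This proves Theorem 1(c). ∎

### A fixed origin

Let $g_l$ be the indicator of the field of neuron $l$ on the torus. Allowing the table to know $q$ exactly can only increase its success probability. By (14), (8) and the calculation in (11), that probability is at most

$$\sum_i\int\max_l\check g_i*g_l\le\frac12+\sum_{i,l}\int\Big(\check g_i*g_l-\frac{\alpha_i}2\Big)_+\le\frac12+\sum_{i,l}\alpha_i\alpha_l\Big(\frac12-\frac{\alpha_i}{4\alpha_l}\Big)_+ .$$

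Symmetrising and using (12) bounds this by $\frac34$.

Equality forces $\alpha_l=\ell=1/L$ for all $l$. For $E=\{\check g_i*g_l>\ell/2\}$ it also forces equality throughout

$$\int_E\check g_i*g_l\le\int_{I_{|E|}}\Lambda_\ell\le\frac{\ell|E|}2+\frac{\ell^2}4 .$$

Hence $|E|=\ell$. Now (R2) with $\varepsilon=0$ and the assembly step give the form (1), with $\omega\in L\mathbb Z^D\setminus\{0\}$. By (4), such a code attains $\frac34$ exactly when $f=\frac12$. This proves Theorem 2. ∎

### Sums of several positions

Put $\ell=1/L$, and let $\Phi$ be the convolution of $k+1$ copies of $\mathbf 1_\ell$. Each convolution in (7) is $\prec\Phi$. Using (14) with $t=\Phi(\ell/2)$,

$$F^*\le L^k\Big(t+L\int(\Phi-t)_+\Big)=L^{k+1}\int_{I_\ell}\Phi,$$

which equals (5).

For a grid block, the phase of the sum is distributed as

$$i_1+\dots+i_k+\big(k/2-(k-1)\theta\big)+V_1+\dots+V_k.$$

The fractional part of the bracket is uniform, so the stated rule attains (5). This proves Theorem 3. ∎

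For $L\ge k$, the iterated rule (3) succeeds exactly when $|V_1+\dots+V_k-(k-1)V_0|<\frac12$, up to a null event. Conditioning on $V_1,\dots,V_k$ bounds this probability by $1/(k-1)$.

### Several input blocks

Put $\ell=1/L$, $\kappa=L/n\le\frac12$ and $s_i=\beta_i/\ell$. Use (15) with $m_i=\min(\beta_i,\ell)$. The first part of Lemma 2 gives

$$F^*\le1-\frac13\sum_i\beta_i\min(s_i,1).$$

For every $s>0$ we have $\min(s,1)\ge2\kappa-\kappa^2/s$, with equality only at $s=\kappa$. Moreover $\sum_i\beta_i/s_i\le n\ell=1/\kappa$. The sum is therefore at least $\kappa$, which proves (6).

*Attainment.* Suppose that $a$ and $b$ are grid blocks with the same wave vector. By ergodicity their phases differ by a constant, up to sign. Measure phase in cycles, and predict it from the centres of the two input fields. The error $X$ is distributed as $U_{1/n}+U_{1/n}$, and the prediction is uniformly placed relative to the $L$ output boundaries. The failure probability is $L\,\mathbb E|X|=L/(3n)$.

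*Uniqueness.* Equality in (6) forces every $\beta_i$ to equal $\beta=1/n$, and makes every term of (15) tight. Fix $i,j,l$, and set

$$u=\check h_i*\check h_j,\qquad S=\{u*g_l>\beta^2/2\},\qquad v=\check g_l*\mathbf 1_S.$$

As in (16), tightness gives $|S|=\ell$ and

$$\langle u,v\rangle=\langle u^\sharp,\Lambda_\ell\rangle=\langle\Lambda_\beta,\Lambda_\ell\rangle.\tag{17}$$

Since $\Lambda_\ell=\int_0^\ell\mathbf 1_{2t}\,dt$ and $u\prec\Lambda_\beta$, the second equality forces $u^\sharp=\Lambda_\beta$. Apply (R2) with $\varepsilon=0$ to $\check h_i$, $\check h_j$ and the indicator of $\{u>\beta/2\}$. With the assembly step, this shows that $b$ is a grid block for some $\chi$. The sets $\{u>t\}$, $0<t<\beta$, are then $\chi$-arcs of measure $2(\beta-t)<\ell$.

The first equality in (17) makes the triple $\check g_l,\mathbf 1_S,\mathbf 1_{\{u>t\}}$ extremal for almost every such $t$. By (R2), $g_l$ is the indicator of a $\chi$-arc too. So $a$ is a grid block with the same wave vector, which proves Theorem 4. ∎

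*The scale ratio.* Suppose that $b$ consists of two grid blocks of $L$ neurons and attains the bound with $n=L^2$. Both are functions of the phase $\chi$, so their wave vectors are integer multiples $c_1,c_2\ge1$ of that of $b$.

The $c_jL$ equally spaced boundaries of each block lie among the $L^2$ boundaries of $b$, so $c_j$ divides $L$. Together they supply all $L^2$ boundaries, so $c_1+c_2\ge L$. Since $b$ has no shorter period, $\gcd(c_1,c_2)=1$. If both $c_j<L$, then $c_1=c_2=L/2$ and hence $L=2$. For $L\ge3$ we conclude that $\{c_1,c_2\}=\{1,L\}$.

## Supplementary Material

### S1. Convex fields in the plane

We prove Proposition 5. By Fedorov's classical theorem, a convex lattice tile in the plane is a parallelogram or a centrally symmetric hexagon.

**Fidelity as additive energy.** Given the three active neurons, the offsets of $p$, $q$ and $0$ within their tiles are independent and uniform on $K$. Let $Q$ be the fourfold convolution of $\mathbf 1_K$. The output neuron differs from the sum of the first two labels minus the third by the coset $\lambda+\mathcal L'$ with probability

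$$|K|^{-3}\sum_{\lambda'\in\mathcal L'}Q(\lambda+\lambda').$$

Since $Q$ is supported in $4K$, the separation assumption leaves at most one nonzero term. By Cauchy–Schwarz, $Q\le Q(0)$. The best fidelity is therefore

$$e(K)=|K|^{-3}\int G(x)^2\,dx,\qquad G(x)=|K\cap(K+x)|.$$

This quantity is continuous in $K$ and affinely invariant. For parallelograms it equals $(2/3)^2$. It does not decrease under Steiner symmetrisation (Shao 2014, Lemma 3.3).

**Symmetrising a hexagon.** Let $e_1,e_2,e_3$ be consecutive edge vectors. The affine class of the hexagon is determined by the ratios of the three areas $|\det(e_i,e_j)|$.

The hexagon consists of a parallelogram spanned by $e_1+e_2$ and $e_3$, with two triangles attached. Steiner symmetrisation parallel to $e_1+e_2$ turns it into a rectangle with two isosceles triangles, which is again a centrally symmetric hexagon. This keeps $|\det(e_1,e_2)|$ and replaces the other two areas by their mean.

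Any pair of areas can be averaged in this way. Repeatedly averaging the largest and the smallest makes the three areas converge to a common value, which describes the affinely regular hexagon. That hexagon therefore maximises $e$.

**The value.** Take $K=\{(x,y):|x|,|y|,|x+y|\le1\}$, which has area 3. The quadrant $x,y\ge0$ is one of six equivalent sectors. In it,

$$G=\begin{cases}(2-x)(2-y)-1,&x,y\le1,\\(2-x)(2-x-y),&x\ge1,\ x+y\le2.\end{cases}$$

The region $y\ge1$ is symmetric to the second case, and $G=0$ for $x+y\ge2$. The integral of $G^2$ over the sector is $\frac{35}{18}+2\cdot\frac1{18}$. Hence

$$e(K)=\frac6{27}\cdot\frac{37}{18}=\frac{37}{81}.\qquad∎$$

**Carries.** The same formula gives the probability that two uniform points of $K$ have their sum in $K$:

$$|K|^{-2}\int_KG=\frac69\Big(\frac32-\frac23+\frac1{24}\Big)=\frac7{12}.$$

Choose a linear image of $K$ that tiles by $\mathbb Z^2$, and assign its boundary points so that it is a fundamental domain. The integer points of its $N$-fold dilate are coset representatives for $N\mathbb Z^2$. As $N\to\infty$, their carry-free probability tends to $7/12>9/16$.
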